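# Sliding Windows for Affine Split Equality Problems and Strongly Convex Minimization: A Kantorovich Rate with Memory and a $\kappa^{2/3}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by reusing the last $m$ half-spaces, or the last $m$ gradients, in two methods that need no operator norms. The first projects onto the last $m$ half-spaces generated by Polyak's stepsize. For split equality problems with affine constraints and condition number $\kappa$, its worst asymptotic rate over all choices of the $m$ initial points is exactly $(\kappa-1)/(\kappa+m)$ whenever $6\kappa\ge m(m-1)(m+4)$. For general convex constraints with an error bound, memory does not improve its worst-case order. The second method minimizes a smooth strongly convex function exactly over the span of the last $m$ gradients. For this method, and for the first in the affine case with arbitrary initial points, the worst asymptotic rate is $1-\Theta(\min\{m/\kappa,\kappa^{-2/3}\})$. We also find the exact limit of the second method's worst rate as $m\to\infty$. It is slower than the rate $1-\Omega(\kappa^{-1/2})$ obtained when nothing is discarded, for all large $\kappa$.

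**Keywords.** Kantorovich inequality; Limited memory; Polyak's stepsize; Split equality problem; Subspace minimization.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 65F10.

## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. Moudafi's split equality problem (SEP) [1] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Put $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$. The solution set $\Gamma$, assumed nonempty, is the zero set of
$$f(w)=\tfrac12\|w-P_Sw\|^2+\tfrac12\|Gw\|^2 .$$

López et al. [3] and Wang [4] removed operator norms from algorithms for split problems by means of Polyak's stepsize [5]. For $f$, the basic step is
$$w_{n+1}=w_n-\frac{2f(w_n)}{\|\nabla f(w_n)\|^2}\nabla f(w_n). \tag{1.2}$$
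Yu and Wang [6] proposed to speed up relaxed CQ-algorithms by intersecting the two most recent approximating half-spaces. Cao, Peng, Shi and Chen [7] carried this idea over to the SEP. Their third algorithm is
$$w_{n+1}=(1-\alpha_n)\big[w_n-\gamma_n(w_n-P_{S_n\cap S_{n-1}}w_n+G^*Gw_n)\big],$$
where $S_n\supset S$ is a half-space and $\gamma_n$ is a Polyak stepsize. They study strong convergence and observe a speed-up numerically, but give no rate. This raises a basic question: *how much faster does a method become when it remembers its last $m$ half-spaces?*

The window in [7] acts only on the approximation of $S$, so it does nothing when $S=S_n=H$. However, (1.2) is itself the projection of $w_n$ onto a half-space containing $\Gamma$. We therefore let the window act on these half-spaces, taking $\alpha_n=0$ and the exact projection $P_S$. This is Algorithm 1. Algorithm 2 uses the same $m$ directions but minimizes an objective function along them.

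Both constructions are familiar. Schöpfer and Schuster [8] use two search directions for linear equations. Pang [9] proves superlinear convergence in $\mathbb R^d$, under regularity conditions, when enough half-spaces are kept. Devanathan and Boyd [10] report large gains from a window, although their rate bound is that of the memoryless method.

The two extreme cases of Algorithm 2 are understood. For $m=1$, the sharp rate is $(\kappa-1)/(\kappa+1)$. This is due to Kantorovich [11] for quadratics and to de Klerk, Glineur and Taylor [12] for smooth strongly convex functions. Keeping all gradients, or suitable aggregates of them, gives full acceleration [13, 14, 15]. Between these extremes, the closest work known to us is by Kuruzov, Dorofeev and Gasnikov [16]. They construct strongly convex functions showing that a class of fixed finite-window subspace methods is not uniformly accelerated.

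In this paper, we determine the joint dependence on $m$ and $\kappa$. Put
$$\delta=\delta(m,\kappa)=\min\Big\{\frac{m+1}{\kappa},\ \kappa^{-2/3}\Big\}.$$

1. For affine $C,Q$ and arbitrary initial points, the worst asymptotic rate $R_1$ of Algorithm 1 satisfies $\delta/2\le 1-R_1\le5\delta$. If $6\kappa\ge m(m-1)(m+4)$, then
$$R_1=\frac{\kappa-1}{\kappa+m}.$$
In particular, a second half-space gives a worst-case speed-up tending to $3/2$ as $\kappa\to\infty$.
2. For general convex $C,Q$ with an error bound, the worst rate of Algorithm 1 is $1-\Theta(1/\kappa)$, even with unlimited memory.
3. On smooth strongly convex functions, from a single initial point, the worst asymptotic rate $R_2$ of Algorithm 2 satisfies $\delta/5\le1-R_2\le5\delta$. Moreover,
$$\lim_{m\to\infty}R_2=\frac{2r}{1+r^2},\qquad\text{where } r\in(0,1),\quad 4r=(\kappa-1)(1-r)^3 .$$

In cases 1 and 3, the gain is thus proportional to $m$ up to $m\approx\kappa^{1/3}$, and then it saturates. All rates count iterations, with the $m$-dimensional subproblems solved exactly.

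Our upper bounds use exponentially weighted quadratic inequalities in the spirit of Lessard, Recht and Packard [17], together with the interpolation theorem of Taylor, Hendrickx and Glineur [18]. The key point is that a window of length $m$ constrains $m$ Fourier coefficients of a positive measure. Our main lower bounds are cyclic orbits. Cyclic examples were used for the heavy-ball method in [19], and the effect of a nonstandard start on conjugate gradients goes back to [20].

Section 2 collects the tools. Sections 3 and 4 treat Algorithm 1 for affine and for general convex sets. Section 5 treats Algorithm 2, and Section 6 concludes.

## 2. Preliminaries

We use the following conventions.

- $m\ge1$ is the window length, $N=m+1$, $0<\mu<L$ and $\kappa=L/\mu$.
- The *rate* of a sequence $w_n\to w^*$ is $\limsup_n\|w_n-w^*\|^{1/n}$.
- $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on a real Hilbert space.
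- $\int$ denotes the mean over $\theta\in[0,2\pi]$. For a finitely supported sequence $(y_n)$ in $H$, we write $\hat y(\theta)=\sum_ny_ne^{\mathrm in\theta}$, which lies in the complexification of $H$.

Recall that $\nabla f(v)=v-P_Sv+G^*Gv$. The projection inequality gives $\langle\nabla f(v),v-z\rangle\ge2f(v)$ for $z\in\Gamma$. Hence
$$\Gamma\subset D(v):=\{w:2f(v)+\langle\nabla f(v),w-v\rangle\le0\},$$
and (1.2) reads $w_{n+1}=P_{D(w_n)}w_n$.

The first lemma is the interpolation theorem of [18] in convenient variables.

**Lemma 2.1.** *Let $(x_i,g_i)$ be a nonempty family in $H\times H$. Put $u_i=(Lx_i-g_i)/(\kappa-1)$ and $z_i=g_i-u_i$. There is $F\in\mathcal F_{\mu,L}$ with $\nabla F(x_i)=g_i$ for all $i$ if and only if there are real numbers $E_i$ such that*
$$E_j\ge E_i+\langle u_i,z_j-z_i\rangle\quad\text{for all } i,j. \tag{2.1}$$

*Proof.* We have $F\in\mathcal F_{\mu,L}$ exactly when $F-\frac\mu2\|\cdot\|^2$ is the conjugate of $\Theta+\frac1{2(L-\mu)}\|\cdot\|^2$ for a proper lower semicontinuous convex $\Theta$. The equation $\nabla F(x_i)=g_i$ then means that $u_i/\mu\in\partial\Theta((1-1/\kappa)z_i)$. After rescaling $\Theta$ to a function $E$, this becomes $u_i\in\partial E(z_i)$, which implies (2.1). Conversely, given (2.1), take $E(z)=\sup_i\{E_i+\langle u_i,z-z_i\rangle\}$. □

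**Lemma 2.2.** *Let $(y_n)$ be finitely supported, with $\langle y_i,y_j\rangle=0$ for $0<|i-j|\le m$. For $0<r<1$, let $\Pi_r(\theta)=(1-r^2)/(1-2r\cos\theta+r^2)$. Then*
$$\int\Pi_r\|\hat y\|^2\le\frac{1+r^N}{1-r^N}\sum_n\|y_n\|^2 .$$

*Proof.* We may assume that $\sum\|y_n\|^2=1$. The function
$$\Psi(\zeta)=\int\frac{e^{\mathrm i\theta}+\zeta}{e^{\mathrm i\theta}-\zeta}\|\hat y(\theta)\|^2$$
is holomorphic with positive real part in the unit disc. By orthogonality, $\Psi(\zeta)=1+O(\zeta^N)$. The Schwarz lemma gives $|\Psi(r)-1|\le r^N|\Psi(r)+1|$. Hence $\operatorname{Re}\Psi(r)\le(1+r^N)/(1-r^N)$, which is the claim. □

## 3. The First Algorithm

**Algorithm 1.** *Initialization:* Choose $w_{1-m},\dots,w_0\in H$.

*Iterative Step:* Compute
$$w_{n+1}=P_{D(w_n)\cap D(w_{n-1})\cap\dots\cap D(w_{n-m+1})}\,w_n .$$

*Stopping Criterion:* Stop if $f(w_n)=0$. The sequence is constant from then on.

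As in [7], the initial points are arbitrary. We speak of a *single start* when they all coincide.

In this section, $C$ and $Q$ are closed affine subspaces. Let $V$ be the direction space of $S$, and put $M=I-P_V+G^*G$. For every $z\in\Gamma$, we have $f(w)=\frac12\langle w-z,M(w-z)\rangle$ and $\Gamma=z+\ker M$.

**Assumption 1.** $C$ and $Q$ are closed affine subspaces, and $\mu\|e\|^2\le\langle e,Me\rangle\le L\|e\|^2$ for all $e\perp\ker M$.

Let $R_1(m,\kappa)$ be the supremum of the rate of Algorithm 1 over all such problems and all initial points.

**Theorem 3.1.** *Let Assumption 1 hold. Let $k$ be an integer with $1\le k\le m$ and $k(k-1)(k+4)\le6\kappa$. Then Algorithm 1 converges strongly to $w^*=P_\Gamma w_0$, which is the minimum-norm solution if $w_0=0$. For every $\rho\in(\frac{\kappa-1}{\kappa+k},1)$,*
$$\sum_{n\ge0}\rho^{-2n}\|w_n-w^*\|^2\le\kappa\Big(1-\frac{(\kappa-1)(1-\rho)}{(k+1)\rho}\Big)^{-1}\|w_0-w^*\|^2. \tag{3.1}$$

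*Proof.* **Step 1.** Put $e_n=w_n-w^*$. Then $D(w_j)-w^*=\{e:\langle Me_j,e\rangle\le0\}$. So $e_{n+1}$ is the projection of $e_n$ onto a polyhedral cone, and $e_n-e_{n+1}$ lies in the range of $M$. It follows that $e_n\perp\ker M$ for $n\ge0$, and that
$$\langle e_n,e_{n+1}\rangle=\|e_{n+1}\|^2,\qquad\langle Me_i,e_j\rangle\le0\quad(0\le i<j\le i+m). \tag{3.2}$$

**Step 2.** Consider the Fejér kernel $J(\theta)=(k+1)^{-2}\sum_{i,j=0}^k\cos(i-j)\theta\ge0$. Since $1-\cos l\theta\le l^2(1-\cos\theta)$ for integers $l$,
$$1-J(\theta)\le\frac{k(k+2)}6(1-\cos\theta).$$
We have $1-\rho\le(k+1)/(\kappa+k)$, and the condition on $k$ says that $k(k+1)(k+2)\le6(\kappa+k)$. Therefore $(1-\rho)J(\theta)\ge\cos\theta-\rho$.

Define
$$t(\theta)=\cos\theta-\rho+(\kappa-1)(1-\rho)J(\theta).$$
Then $t\ge\cos\theta-\rho$ and $t\ge\kappa(\cos\theta-\rho)$. These are the cases $\lambda=L$ and $\lambda=\mu$ of
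$$\lambda\,t(\theta)\ge L(\cos\theta-\rho). \tag{3.3}$$
Hence (3.3) holds for all $\lambda\in[\mu,L]$.

**Step 3.** Fix $\ell$. Let $y_n=\rho^{-n}e_n$ for $0\le n\le\ell$, and $y_n=0$ otherwise. By (3.3) and the first part of (3.2),
$$\int t\,\langle\hat y,M\hat y\rangle\ge L\int(\cos\theta-\rho)\|\hat y\|^2=L\sum_n\big(\langle y_n,y_{n+1}\rangle-\rho\|y_n\|^2\big)=-L\rho\|e_0\|^2 .$$
The polynomial $t$ has degree at most $m$, and its nonconstant Fourier coefficients are nonnegative. Its mean is
$$\bar t=-\rho+\frac{(\kappa-1)(1-\rho)}{k+1}<0.$$
By the second part of (3.2),
$$\int t\,\langle\hat y,M\hat y\rangle\le\bar t\sum_n\langle y_n,My_n\rangle\le\bar t\mu\sum_n\|y_n\|^2 .$$
Combining the two estimates and letting $\ell\to\infty$ gives (3.1). □

The matching examples live in dimension $N=m+1$.

**Lemma 3.1.** *Let $v_0,\dots,v_m$ be a basis of $\mathbb R^N$ consisting of unit vectors, whose Gram matrix has condition number at most $\kappa$. Fix $\sigma\in\{1,-1\}$ and extend the sequence by $v_{n+N}=\sigma v_n$. Suppose that $c_n:=\langle v_n,v_{n+1}\rangle>0$ and*
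$$\nu_{nj}:=\langle v_n-c_nv_{n+1},v_j\rangle\ge0\qquad(n\ge0,\ n-m<j\le n). \tag{3.4}$$
*Then there is a problem satisfying Assumption 1, with $\Gamma=\{0\}$, on which the initial points $v_{1-m},\dots,v_0$ produce $w_n=c_0\cdots c_{n-1}v_n$. If $\nu_{nj}=0$ whenever $j<0$, the single start $v_0$ produces the same sequence.*

*Proof.* Define the positive definite matrix $M$ by $\langle v_i,Mv_j\rangle=\delta_{ij}$ for $0\le i,j\le m$. Its eigenvalues are the reciprocals of those of the Gram matrix. Take $C=H_1=H_3=\mathbb R^N$, $H_2=\{0\}$ and $A=M^{1/2}$.

For any $N$ consecutive indices, the vectors $Mv_j$ form the basis dual to the $v_j$. Since $v_n-c_nv_{n+1}\perp v_{n+1}$,
$$v_n-c_nv_{n+1}=\sum_{j=n-m+1}^n\nu_{nj}Mv_j .$$
Also, $\langle Mv_j,v_{n+1}\rangle=0$ for these $j$. These are the optimality conditions for the projection in Algorithm 1. Constraints with zero multipliers may be omitted, which proves the last assertion. □

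**Theorem 3.2.** *Let $m\ge1$ and $\kappa>1$.*

*(i) If $6\kappa\ge m(m-1)(m+4)$, then $R_1(m,\kappa)=(\kappa-1)/(\kappa+m)$.*

*(ii) In all cases, $\delta/2\le1-R_1(m,\kappa)\le5\delta$.*

*(iii) Among single starts, the worst rate is at least $1-4(m+1)/\kappa$.*

*Proof.* **Step 1.** Take $\sigma=1$ and a Gram matrix proportional to
$$I+\frac{\kappa-1}N\mathbf 1\mathbf 1^{\mathsf T}. \tag{3.5}$$
Its condition number is $\kappa$. All off-diagonal inner products equal $\rho=(\kappa-1)/(\kappa+m)$, so (3.4) holds. Thus $R_1\ge(\kappa-1)/(\kappa+m)$ for all $m$ and $\kappa$. Theorem 3.1 with $k=m$ now gives (i).

Theorem 3.1 also applies with $k=\min\{m,\lfloor\kappa^{1/3}\rfloor\}$. It yields
$$1-R_1\ge\frac{k+1}{\kappa+k}\ge\frac\delta2 .$$

**Step 2.** Step 1 gives $1-R_1\le N/\kappa$. To prove (ii), it remains to show that $1-R_1\le5\kappa^{-2/3}$.

Put $p=\lfloor(\kappa-1)^{1/3}\rfloor$. If $p\le1$, then $5\kappa^{-2/3}>1$. If $N<2p$, then $N/\kappa<2\kappa^{-2/3}$. We may therefore assume that $p\ge2$ and $N\ge2p$.

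Let $\varphi_k$ be the Fourier coefficients of $|\sum_{j=0}^{p-1}e^{\mathrm ij\theta}|^4$. This sequence is even and vanishes for $|k|>2p-2$. It is log-concave, being a convolution of four indicator sequences of intervals. It is also the autocorrelation of $(p-|k|)_+$. Summing the squares of this last sequence and of its first two differences gives
$$\varphi_0=\frac{p(2p^2+1)}3,\qquad\varphi_0-\varphi_1=p,\qquad\varphi_1-\varphi_2=3(p-1).$$
Put $\psi_0=\varphi_0+p$ and $\psi_k=\varphi_k$ for $k\ne0$. Then
$$\rho:=\frac{\psi_1}{\psi_0}=1-\frac3{p^2+2}\ \ge\ 1-\frac9{2p(p+1)}=\frac{\varphi_2}{\varphi_1}.$$
By log-concavity, $\psi_{k+1}\le\rho\psi_k$ for all $k\ge0$.

For $\sigma=\pm1$, define
$$T_\sigma=(t_{i-j})_{0\le i,j\le m},\qquad t_k=\sum_{l\in\mathbb Z}\sigma^l\psi_{k+lN}. \tag{3.6}$$
The eigenvalues of $T_\sigma$ are the numbers $p+|\sum_{j<p}e^{\mathrm ij\theta}|^4$ with $e^{\mathrm iN\theta}=\sigma$. Its condition number is therefore at most $1+p^3\le\kappa$. Since $N\ge2p$, we have $t_1/t_0=\rho$.

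Now take $\sigma=-1$ and the Gram matrix $T_{-1}/t_0$. For $0\le k\le N$ we have $t_k=\psi_k-\psi_{N-k}$. Thus, for $0\le k<m$,
$$t_k-\rho t_{k+1}=(\psi_k-\rho\psi_{k+1})+(\rho\psi_{N-k-1}-\psi_{N-k})\ge0 .$$
This is (3.4), so $1-R_1\le3/(p^2+2)$. Finally, $\kappa^{2/3}\le(p+1)^2+1\le\frac53(p^2+2)$. This proves (ii).

**Step 3.** For (iii), we may assume that $\kappa>N$. Take $\sigma=1$ and the Gram matrix $(r^{|i-j|})_{0\le i,j\le m}$, where $r=(\kappa-N)/(\kappa+N)$. Its eigenvalues lie between $\min\Pi_r=N/\kappa$ and its trace $N$.

The triangle inequality for the exponents gives (3.4), with equality when $j<0$. Lemma 3.1 therefore applies to a single start. The resulting rate is $r^{2m/N}\ge r^2\ge1-4N/\kappa$. □

## 4. The First Algorithm for General Convex Sets

The gain in Theorem 3.2 can be lost when the constraints are not affine.

**Assumption 2.** $2f(w)\ge\mu\operatorname{dist}^2(w,\Gamma)$ for all $w\in H$, and $L=1+\|G\|^2$.

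**Theorem 4.1.** *Under Assumption 2, Algorithm 1 satisfies*
$$\operatorname{dist}^2(w_{n+1},\Gamma)\le(1-1/\kappa)\operatorname{dist}^2(w_n,\Gamma).$$
*Conversely, for each $\kappa\ge22$ there are such a problem in $\ell^2(\mathbb Z)$ and a single start $w_0\notin\Gamma$ for which*
$$\operatorname{dist}^2(w_{n+1},\Gamma)\ge(1-10/\kappa)\operatorname{dist}^2(w_n,\Gamma)$$
*for all $n\ge0$ and all $m\ge2$, including unlimited memory.*

*Proof.* **Step 1.** Since $\|\nabla f\|^2\le2Lf$ and $w_{n+1}\in D(w_n)$, we have $\|w_{n+1}-w_n\|^2\ge2f(w_n)/L$. The projection lowers the squared distance to $\Gamma$ by at least this amount. This proves the first inequality.

**Step 2.** Put $\mu=1/(\kappa-1)$, $L=1+\mu$, $c=L/8$, $\nu=(5\kappa+6)/48$ and $\rho=\sqrt{1-1/\nu}$. Then
$$(L+\mu)c-\tfrac43c^2=\mu L\nu. \tag{4.1}$$
Since $\kappa\ge22$, there is $\tau\in[\frac56,1]$ with $(\kappa+1)(1-\tau)=8-6\tau^2$.

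Let $(b_k)$ be the standard basis of $\ell^2(\mathbb Z)$. Define
$$h_n=\sum_{k\ge0}(-\tfrac12)^kb_{n-k},\qquad g_n=c\rho^nh_n\qquad(n\ge0),$$
$$w_n=\sum_{k\ge n}\rho^kb_k\quad(n\ge1),\qquad w_0=w_1+\tfrac34\tau h_0 .$$
Put $a_n=g_n-\mu w_n$ and $q_n=w_n-a_n=Lw_n-g_n$. We claim that
$$\langle a_j,q_i\rangle\le0\ \text{ for all } i,j\ge0,\quad\text{with equality if } i=j. \tag{4.2}$$
To check this, expand
$$\langle a_j,q_i\rangle=L\langle g_j,w_i\rangle+\mu\langle g_i,w_j\rangle-\langle g_i,g_j\rangle-\mu L\langle w_i,w_j\rangle .$$
For $i=j\ge1$, this vanishes by (4.1). For $i=j=0$, it vanishes by (4.1) and the choice of $\tau$, since $\langle g_0,w_0\rangle=c\tau$ and $\|w_0\|^2=\nu-1+\frac34\tau^2$.

Now let $i<j$. Put $k=j-i$, $s=1/(2\rho)\in(\frac12,1)$ and $d=1-(-s)^k>0$. Then
$$\langle g_i,w_j\rangle=0,\quad\langle w_i,w_j\rangle=\nu\rho^{2j},\quad\langle g_i,g_j\rangle=\tfrac43c^2\rho^{2j}(-s)^k,\quad\langle g_j,w_i\rangle=c\rho^{2j}P .$$
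Here $P=\sum_{l=0}^k(-s)^l$, with the last term multiplied by $\tau$ if $i=0$. In both cases $P\ge0$.

The unmodified sum equals $1-sd/(1+s)\le1-d/3$, and the modification adds at most $d/6$. Hence $P\le1-d/6$. By (4.1) and $\frac43c=L/6$, both $\langle a_j,q_i\rangle$ and $\langle a_i,q_j\rangle$ are at most
$$\rho^{2j}Lc\,(P-1+d/6)\le0 .$$
This proves (4.2).

**Step 3.** Let $C$ be the closed convex cone generated by the $q_i$. Take $H_2=\{0\}$ and $A=\sqrt\mu\,I$. Then $\Gamma=\{0\}$ and Assumption 2 holds. By (4.2), $P_Cw_j=q_j$. Hence $\nabla f(w_j)=g_j$ and $D(w_j)=\{w:\langle h_j,w\rangle\le0\}$.

The point $w_{n+1}$ is orthogonal to $h_0,\dots,h_n$. Moreover,
$$w_0-w_1=\tfrac34\tau h_0,\qquad w_n-w_{n+1}=\rho^n\big(h_n+\tfrac12h_{n-1}\big)\quad(n\ge1).$$
So Algorithm 1 generates $(w_n)$ for every $m\ge2$. Finally, $\|w_{n+1}\|^2\ge\rho^2\|w_n\|^2$ and $\rho^2\ge1-10/\kappa$. □

## 5. The Second Algorithm

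If the projection is replaced by a minimization, the gain extends to nonquadratic functions. Let $F\in\mathcal F_{\mu,L}$ have minimizer $w^*$.

For the SEP with arbitrary convex sets, one may take $F=f+\frac\alpha2\|\cdot\|^2$ with $\alpha>0$, so that $\kappa=1+(1+\|G\|^2)/\alpha$. This is the usual Tikhonov approximation of the minimum-norm problem. The lower bounds below concern the whole class $\mathcal F_{\mu,L}$.

**Algorithm 2.** *Initialization:* Choose one point $w_0\in H$.

*Iterative Step:* Let $w_{n+1}$ minimize $F$ over
$$w_n+\operatorname{span}\{\nabla F(w_j):\max(0,n-m+1)\le j\le n\}.$$

*Stopping Criterion:* Stop if $\nabla F(w_n)=0$. The sequence is constant from then on.

Let $R_2(m,\kappa)$ be the supremum of its rate over all $H$, $F$ and $w_0$. For $0<r<1$, put
$$\rho(r)=\frac{2r}{1+r^2},\qquad K_m(r)=\frac{4r(1-r^{m+1})}{(1-r)^3(1+r^m)} .$$
Since $(1-r)(1+r^m)$ decreases and $(1-r^{m+1})/(1-r)$ increases, $K_m$ increases strictly from $0$ to $\infty$. Let $r_m$ be the solution of $K_m(r)=\kappa-1$.

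**Theorem 5.1.** *Let $F\in\mathcal F_{\mu,L}$, $r\in(r_m,1)$ and $\rho=\rho(r)$. Then Algorithm 2 satisfies*
$$\sum_{n\ge0}\rho^{-2n}\|\nabla F(w_n)\|^2\le\Big(1-\frac{\kappa-1}{K_m(r)}\Big)^{-1}L\langle\nabla F(w_0),w_0-w^*\rangle. \tag{5.1}$$
*In particular, $w_n\to w^*$ strongly and $R_2(m,\kappa)\le\rho(r_m)$.*

*Proof.* **Step 1.** Fix $\ell\ge0$. Put $x_n=w_n-w^*$ and $g_n=\nabla F(w_n)$ for $0\le n\le\ell$, and $x_n=g_n=0$ for $n>\ell$. Exact minimization gives
$$\langle g_{n+1},x_n-x_{n+1}\rangle=0,\qquad\langle g_i,g_j\rangle=0\quad(0<|i-j|\le m),$$
and the truncation preserves these relations. With $u_n,z_n$ as in Lemma 2.1, they imply
$$\langle g_{n+1},u_n-u_{n+1}\rangle=\frac{\|g_{n+1}\|^2}{\kappa-1}. \tag{5.2}$$

Normalize the numbers in (2.1) so that $E_n=0$ for $n>\ell$. Then $E_n\ge0$ for all $n$, and $\langle u_n,z_n-z_{n+1}\rangle\ge E_n-E_{n+1}$. Since the weights $\rho^{-2n}$ increase,
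$$\sum_{n\ge0}\rho^{-2n}\langle u_n,z_n-z_{n+1}\rangle\ge0. \tag{5.3}$$

**Step 2.** For $n\ge0$, put $y_n=\rho^{-n}g_n$ and $v_n=\rho^{-n}u_n$. Let $Y=\sum\|y_n\|^2$. Multiply (5.2) by $\rho^{-2n-1}$ and sum. Using $Lx_0=g_0+(\kappa-1)u_0$, we obtain
$$\frac\rho{\kappa-1}\big(Y-L\langle g_0,x_0\rangle\big)=\sum_{n\ge0}\langle v_n,y_{n+1}-\rho y_n\rangle .$$
Inequality (5.3) reads
$$0\le\sum_{n\ge0}\langle v_n,\,y_n-\rho y_{n+1}-v_n+\rho v_{n+1}\rangle .$$
Add these two relations, apply Parseval's identity and complete the square:
$$\begin{aligned}\frac\rho{\kappa-1}\big(Y-L\langle g_0,x_0\rangle\big)&\le\int\Big[(1-\rho)\operatorname{Re}\langle\hat v,(1+e^{-\mathrm i\theta})\hat y\rangle-(1-\rho\cos\theta)\|\hat v\|^2\Big]\\&\le\frac{(1-\rho)^2}2\int\frac{1+\cos\theta}{1-\rho\cos\theta}\|\hat y\|^2 .\end{aligned}$$

**Step 3.** We have
$$\frac{1+\cos\theta}{1-\rho\cos\theta}=\frac1\rho\Big(\frac{1+r}{1-r}\Pi_r(\theta)-1\Big),\qquad\frac{1-\rho}\rho=\frac{(1-r)^2}{2r}.$$
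Lemma 2.2 therefore gives
$$\frac{Y-L\langle g_0,x_0\rangle}{\kappa-1}\le\frac{(1-r)^4}{8r^2}\Big(\frac{(1+r)(1+r^N)}{(1-r)(1-r^N)}-1\Big)Y=\frac Y{K_m(r)} .$$
Letting $\ell\to\infty$ proves (5.1). The remaining assertions follow from $\mu\|w_n-w^*\|\le\|\nabla F(w_n)\|$. □

We turn to lower bounds. From now on, $b_0,\dots,b_m$ is the standard basis of $\mathbb R^N$, extended by $b_{n+N}=b_n$. The next lemma shows that a cyclic orbit can be reached from one initial point, after the function is changed far from its minimizer.

**Lemma 5.1.** *Let $F_1\in\mathcal F_{\mu',L'}$ on $\mathbb R^N$ have minimizer $0$, where $L'/\mu'<\kappa$. Suppose that $0<\rho<1$ and that points $x_n$, $n\ge0$, satisfy*
$$\nabla F_1(x_n)=\rho^nb_n,\qquad\langle b_{n+1},x_n-x_{n+1}\rangle=0. \tag{5.4}$$
*Then $R_2(m,\kappa)\ge\rho$.*

*Proof.* **Step 1.** Normalize $F_1(0)=0$, and choose $\mu<\mu'$ and $L>L'$ with $L/\mu=\kappa$. Let $T=(\epsilon^{|i-j|}/L')_{0\le i,j\le m}$, where $\epsilon>0$ is so small that the spectrum of $T$ lies in $(1/L,1/\mu)$.

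Put $\Phi_0(g)=\frac12\langle g,Tg\rangle$ and $\Phi_1=F_1^*$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $0<\eta<1$, define
$$\Phi(g)=\Phi_1(g)+\chi(\eta\log\|g\|)\big(\Phi_0(g)-\Phi_1(g)\big).$$
The difference $\Phi_0-\Phi_1$ is $O(\|g\|^2)$, and its gradient is $O(\|g\|)$. The first two derivatives of the cutoff are $O(\eta/\|g\|)$ and $O(\eta/\|g\|^2)$. Thus $\nabla\Phi$ is locally Lipschitz, and almost everywhere
$$\nabla^2\Phi=(1-\chi)\nabla^2\Phi_1+\chi T+O(\eta),$$
uniformly in $g$. For small $\eta$, the spectrum of this matrix lies in $[1/L,1/\mu]$.

Consequently $F=\Phi^*$ belongs to $\mathcal F_{\mu,L}$, its minimum is $F(0)=0$, and $\nabla F=(\nabla\Phi)^{-1}$. Since $\Phi=\Phi_1$ near the closed unit ball, $x_n=\nabla\Phi(\gamma_nb_n)$ for $n\ge0$, where $\gamma_n=\rho^n$.

**Step 2.** We extend the orbit backwards. Suppose that $x_{n+1}=\nabla\Phi(\gamma_{n+1}b_{n+1})$ with $\gamma_{n+1}>0$. Strong monotonicity gives $\langle b_{n+1},x_{n+1}\rangle>0$.

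The continuous function $\gamma\mapsto\langle b_{n+1},\nabla\Phi(\gamma b_n)\rangle$ vanishes at $0$. It tends to $+\infty$ as $\gamma\to\infty$, because all entries of $T$ are positive. Hence there is $\gamma_n>0$ such that $x_n=\nabla\Phi(\gamma_nb_n)$ satisfies $\langle b_{n+1},x_n-x_{n+1}\rangle=0$.

Smoothness, convexity and the inequality $\|\nabla F\|^2\ge2\mu F$ give
$$F(x_n)\ge F(x_{n+1})+\frac{\gamma_n^2+\gamma_{n+1}^2}{2L}\ge\Big(1+\frac1\kappa\Big)F(x_{n+1}).$$
Therefore $\gamma_n\to\infty$ as $n\to-\infty$.

**Step 3.** Choose a negative multiple $n_0$ of $N$ such that $x_n=\gamma_nTb_n$ for all $n\le n_0+m$. If $n=n_0+i$ with $0\le i<m$, then $\gamma_{n+1}=\epsilon\gamma_n$ and
$$x_n-x_{n+1}=\gamma_nT(b_i-\epsilon b_{i+1})\in\operatorname{span}\{b_0,\dots,b_i\}.$$
If $n\ge n_0+m$, then
$$x_n-x_{n+1}\in b_{n+1}^\perp=\operatorname{span}\{b_{n-m+1},\dots,b_n\}.$$
In both cases, $\nabla F(x_{n+1})$ is orthogonal to the displayed span. So Algorithm 2 started at $x_{n_0}$ generates this orbit, whose rate is $\rho$. □

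**Theorem 5.2.** *Let $m\ge1$ and $\kappa>1$.*

*(i) With $\tilde m=2(1+r_m+\dots+r_m^m)/(1+r_m^m)-1$,*
$$\frac{\kappa-1}{\kappa+m}\le R_2(m,\kappa)\le\frac{\kappa-1}{\kappa+\tilde m}.$$
*For fixed $m$, we have $\kappa(1-R_2(m,\kappa))\to m+1$ as $\kappa\to\infty$.*

*(ii) $\delta/5\le1-R_2(m,\kappa)\le5\delta$.*

*(iii) Let $r_\infty\in(0,1)$ solve $4r=(\kappa-1)(1-r)^3$. Then*
$$\lim_{m\to\infty}R_2(m,\kappa)=\rho(r_\infty),$$
*and $1-\rho(r_\infty)\sim2^{1/3}\kappa^{-2/3}$ as $\kappa\to\infty$.*

*Proof.* **Step 1.** Let $T=(t_{i-j})$ be a positive definite circulant matrix of order $N$, with $t_1>0$ and condition number less than $\kappa$. Then (5.4) holds for
$$F_1(x)=\tfrac12\langle x,T^{-1}x\rangle,\qquad\rho=t_1/t_0,\qquad x_n=\rho^nTb_n .$$
Hence $R_2\ge t_1/t_0$. Replacing $T$ by $T+\epsilon I$ and letting $\epsilon\to0$ extends this bound to condition number equal to $\kappa$.

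The matrix (3.5) now gives $R_2\ge(\kappa-1)/(\kappa+m)$. The matrix $T_{+1}$ of (3.6), with the case distinction in Step 2 of Theorem 3.2, gives $1-R_2\le5\delta$.

**Step 2.** Write $r=r_m$ and $\rho=\rho(r)$. The equation $K_m(r)=\kappa-1$ is equivalent to $(\kappa-1)(1-\rho)=(1+\tilde m)\rho$. Theorem 5.1 thus gives the upper bound in (i). For fixed $m$ and $\kappa\to\infty$, we have $r_m\to1$ and $\tilde m\to m$. This completes (i).

If $r<\frac12$, then $1-\rho\ge\frac15\ge\delta/5$. Otherwise, put $s=1-r$. Since $r^N\le1/(1+Ns)$,
$$\kappa\ge\frac{1-r^N}{s^3}\ge\frac N{s^2(1+Ns)}\ge\frac12\min\Big\{\frac N{s^2},\frac1{s^3}\Big\}.$$
Hence $s^2\ge\delta/2$, and $1-\rho=s^2/(1+r^2)\ge\delta/4$. This completes (ii).

Since $K_m(r)\to4r/(1-r)^3$ for each $r$, we have $r_m\to r_\infty$. So $\limsup_mR_2\le\rho(r_\infty)$. The asymptotic formula in (iii) follows from $1-r_\infty\sim(4/\kappa)^{1/3}$.

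**Step 3.** It remains to prove the lower bound in (iii). Now write $r=r_\infty$, and fix $\rho\in(r,\rho(r))$. Put $a=(1-r)/2$ and define
$$a_{-k}=a_{k+1}=ar^k\quad(k\ge0),\qquad c_k=a_k-\sum_{j\in\mathbb Z}a_ja_{j+k}\quad(k\in\mathbb Z).$$
Summing geometric series gives $c_0=ar/(1+r)$ and, for $k\ge1$,
$$c_k=ar^{k-1}\Big(\frac1{1+r}-ka\Big),\qquad c_{-k}=r^kc_0-ka^2r^{k-1}.$$
In particular, $c_k\le c_1=c_0/\rho(r)$ and $c_{-k}\le r^kc_0$ for $k\ge1$. By the choice of $\rho$, there is $\epsilon\in(0,c_0/3]$ such that
$$\rho^kc_k\le c_0-3\epsilon\qquad(k\ne0). \tag{5.5}$$

Put $\Lambda=\sum_k|c_k|$, and choose $k_0\ge1$ with $\rho^{k_0}\Lambda\le\epsilon$. Let $c_k^N=\sum_lc_{k+lN}$. For all large $N$, we have $\rho^k|c_k^N-c_k|\le\epsilon$ whenever $|k|\le k_0$. For such $N$, we claim that
$$\rho^kc_k^N-\epsilon\rho^{2k}\le c_0^N-\epsilon\qquad(k\in\mathbb Z). \tag{5.6}$$
For $k=0$ this is an equality. The right side is at least $c_0-2\epsilon\ge\epsilon$, and the left side is bounded as follows.

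- For $0<|k|\le k_0$, it is at most $c_0-2\epsilon$ by (5.5).
- For $k>k_0$, it is at most $\rho^k\Lambda\le\epsilon$.
- For $k<-k_0$, it is at most $\rho^k(\Lambda-\epsilon\rho^k)\le0$.

This proves (5.6).

**Step 4.** In $\mathbb R^N$, define for $n\ge0$
$$g_n=\rho^nb_n,\qquad u_n=\rho^n\sum_{k\in\mathbb Z}a_kb_{n+k},\qquad z_n=g_n-u_n,\qquad E_n=\epsilon\rho^{2n}.$$
Then $\langle u_n,z_{n+k}\rangle=\rho^{2n+k}c_k^N$, so (5.6) gives (2.1).

Put $a^N=\sum_la_{lN}=\sum_la_{1+lN}\ge a$, and define $\kappa'$ by
$$\kappa'-1=\frac\rho{(1-\rho)a^N}<\frac{\rho(r)}{(1-\rho(r))a}=\frac{4r}{(1-r)^3}=\kappa-1 .$$
Let $x_n=(g_n+(\kappa'-1)u_n)/\kappa'$. By Lemma 2.1, there is $F_1\in\mathcal F_{1,\kappa'}$ with $\nabla F_1(x_n)=g_n$. Its minimizer is $0$, because $x_n\to0$ and $g_n\to0$. Finally,
$$\kappa'\langle b_{n+1},x_n-x_{n+1}\rangle=\rho^n\big[(\kappa'-1)(1-\rho)a^N-\rho\big]=0 .$$
Lemma 5.1 gives $R_2(m,\kappa)\ge\rho$ for all large $m$. Letting $\rho\uparrow\rho(r_\infty)$ proves (iii). □

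For $m=1$ we have $\tilde m=1$, so (i) recovers the sharp asymptotic rate of [12].

**Remark 5.1.** The barrier is caused by sliding the window, as the classical argument of [13] shows. Normalize $w^*=0$ and $F(0)=0$, put $g_j=\nabla F(w_j)$, and suppose that no gradient is discarded. Then the $g_j$ are mutually orthogonal, and $F(w_j)\le\langle g_j,w_j\rangle=\langle g_j,w_n\rangle$ for $j\ge n$. Also $\sum_{j\ge n}\|g_j\|^2\le2LF(w_n)$ and $\|w_n\|^2\le2F(w_n)/\mu$. Hence
$$(k+1)F(w_{n+k})\le\Big\|\sum_{j=n}^{n+k}g_j\Big\|\,\|w_n\|\le2\sqrt\kappa\,F(w_n).$$
So $F$ halves within $4\sqrt\kappa$ steps. The same argument applies to each cycle when a window of length $\lceil4\sqrt\kappa\rceil$ is emptied whenever it is full. For large $\kappa$, this restarted method has a better worst asymptotic rate than Algorithm 2 with any finite $m$.

## 6. Conclusion

We have measured the effect of a sliding window in two methods that need no operator norms. The quantity $1/(1-R)$, where $R$ is the worst asymptotic rate, has order $\kappa/m+\kappa^{2/3}$ in two settings: projections for affine split equality problems with arbitrary initial points, and exact subspace minimization of smooth strongly convex functions. In the first setting, Kantorovich's ratio becomes exactly $(\kappa-1)/(\kappa+m)$ when $6\kappa\ge m(m-1)(m+4)$. For general convex constraints with an error bound, memory improves the worst case of the projection method by at most a constant factor.

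We have not determined the exact value of $R_2$ for finite $m\ge2$, or that of $R_1$ when $6\kappa<m(m-1)(m+4)$. It also remains open whether Algorithm 1 meets the $\kappa^{2/3}$ barrier on affine problems from a single start.

## References

[1] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013), 117–121.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[3] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), 085004.

[4] F. Wang, Polyak's gradient method for split feasibility problem constrained by level sets, Numer. Algorithms 77 (2018), 925–938.

[5] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969), 14–29.

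[6] H. Yu, F. Wang, A new relaxed method for the split feasibility problem in Hilbert spaces, Optimization, DOI: 10.1080/02331934.2022.2158036.

[7] Y. Cao, Y. Peng, L. Shi, Y. Chen, Modified relaxed CQ-algorithms for a split equality problem in Hilbert spaces, J. Appl. Numer. Optim. 6 (2024), 135–151.

[8] F. Schöpfer, T. Schuster, Fast regularizing sequential subspace optimization in Banach spaces, Inverse Problems 25 (2009), 015013.

[9] C.H.J. Pang, Set intersection problems: supporting hyperplanes and quadratic programming, arXiv:1212.6843.

[10] N. Devanathan, S. Boyd, Polyak minorant method for convex optimization, arXiv:2310.07922.

[11] L.V. Kantorovich, Functional analysis and applied mathematics, Uspekhi Mat. Nauk 3 (1948), no. 6, 89–185.

[12] E. de Klerk, F. Glineur, A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017), 1185–1199.

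[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[14] G. Narkiss, M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, Technical report, Technion, 2005.

[15] Y. Drori, A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, Math. Program. 184 (2020), 183–220.

[16] I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[17] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[18] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017), 307–345.

[19] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

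[20] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop. 16 (1972), 431–433.
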